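# Continuous, Time-Invariant, Radially Stable Solvers of Linear Equations Need Nearly n² Signals from the Rows

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how many real signals the rows of a square linear system must supply to a dynamic system that solves it. Each of $n$ agents knows one row and emits signals that depend on this row and on a shared state of arbitrary dimension. The primal-dual solver of Wang and Elia uses $n+1$ signals per agent. We prove that every continuous time-invariant solver whose equilibria are correct for all nonsingular matrices needs more than $n^2/(28+4\log_2 n)$ signals in total, provided that it is radially stable. This condition holds, for example, for exponentially stable linear dynamics and for nonlinear iterations with saturated states. We also construct sparse systems with $\bar n$ unknowns for which exponentially stable linear solvers without reverse links, with coefficients continuous in the local rows, need a node of order $\Omega(\sqrt{\bar n}/\log\bar n)$. With reverse links, order two suffices.

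**Keywords:** Systems of linear equations, distributed computation, communication lower bounds, stability, Borsuk–Ulam theorem.

## 1. INTRODUCTION

A distributed solver is scalable when the load on a node does not grow with the problem. We examine how far this is possible for

$$Ax=b,\qquad A\in\mathbb R^{n\times n},\tag{1}$$

when agent $i$ holds the row $a_i'$ of $A$. Wang and Elia (2014) showed that

$$\dot x=-2x-A'\nu,\qquad \dot\nu=Ax-b\tag{2}$$

solves every consistent system with two states per node, and that $x$ has bounded covariance under additive noise. Row $i$ enters (2) in two ways. The forward links compress it to the single number $a_i'x$, while the reverse links carry the $n$ numbers $a_{ij}\nu_i$. Consensus-based solvers, such as those of Mou et al. (2015) and Shi et al. (2017), also exchange $n$ numbers per agent. Could added controller states or nonlinear feedback reduce this number to a constant?

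Known complexity bounds do not settle the question. Abelson (1980), Luo and Tsitsiklis (1993) and Vempala et al. (2020) bound the total communication of terminating computations. Dereziński et al. (2026) show that solving (1) without products with $A'$ takes $\Omega(n)$ products with $A$ in total. A dynamic system may run for an unlimited time, so these results do not constrain a single step.

The closest work we know is in mathematical economics. Saari and Simon (1978) proved that convergent price mechanisms driven by excess demand and its derivatives need most of the Jacobian. Jordan (1987) and Mount and Reiter (1987) showed that stable adjustment can require larger messages than the verification of an equilibrium. We ask this type of question for (1), allowing any number of auxiliary states and any continuous messages.

We show that, for continuous time-invariant solvers satisfying a radial stability condition, the signal count of (2) is optimal within a factor $O(\log n)$. The proof uses only nonsingular matrices, and it applies even if the solver merely has to beat the estimate $x=0$. The bound is collective: any one prescribed agent can manage with a single signal.

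The idea is to find an equilibrium at which each agent gives the same signals for every row in some finite set. Theorems of Borsuk–Ulam type supply such sets. The difficulty is that the rows must combine into a *nonsingular* matrix. For instance, if every agent reports $a_i'x$, all indistinguishable antipodal rows are orthogonal to $x$. Our construction makes the agents fill in the missing directions in $O(\log n)$ rounds.

Section 2 gives the model and the main theorem. Section 3 constructs the sets of rows, and Section 4 finds the equilibrium. Section 5 treats sparse systems over one-way links. Section 6 gives examples, and Section 7 concludes.

## 2. A LOWER BOUND FOR TIME-INVARIANT SOLVERS

We consider systems of the form

$$\dot\xi=g(\xi,y_1,\dots,y_n),\qquad y_i=h_i(\xi,a_i)\in\mathbb R^{d_i},\qquad \hat x=\psi(\xi,y_1,\dots,y_n).\tag{3}$$

Here $\xi\in\mathbb R^N$ with $N$ arbitrary, $d_i\ge1$, and $g$ and the $h_i$ are continuous. All maps may depend on $b$ in any way. Write $f_A(\xi)$ for the closed-loop vector field. Everything below applies equally to the iteration $\xi(k+1)=\xi(k)+f_A(\xi(k))$.

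System (2) has $y_i=(a_i'x,\nu_ia_i)$, so $d_i=n+1$. The model also includes networks $\dot\xi_i=h_i(\xi,a_i)$, where $d_i$ is the order of node $i$, and methods that use $d$ products with $A$ per step, where $d_i=d$.

**Definition 1.** System (3) is *radially stable* if, for every $b$ and every compact set $\mathcal A$ of nonsingular matrices, there is $R>0$ such that

$$f_A(\xi)\ne\lambda\xi\qquad\text{for all }A\in\mathcal A,\ \|\xi\|=R,\ \lambda>0.\tag{4}$$

This is the Leray–Schauder boundary condition. It holds in each of the following cases.

- The field is affine, $f_A(\xi)=F\xi+f_0$, with $F$ Hurwitz for all nonsingular $A$. Indeed, $(\lambda I-F)^{-1}f_0$ is bounded over $\lambda\ge0$ and $A\in\mathcal A$. This covers exponentially stable linear solvers in continuous and discrete time. These are the linear solvers whose covariance stays bounded when nondegenerate white noise drives every state.
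- Near each nonsingular matrix, a common differentiable, convex, radially unbounded function $V$ is nonincreasing along the dynamics outside a bounded set. Indeed, $\nabla V(\xi)'\xi\ge V(\xi)-V(0)>0$ for large $\xi$.
- The iteration is saturated, meaning that $\xi+f_A(\xi)$ is uniformly bounded.

Our main result is the following.

**Theorem 2.** *Let $d\ge1$ be an integer, and suppose that at least $2d(7+\log_2d)$ agents have $d_i\le d$. There are a coordinate vector $b$ and a compact set $\mathcal A$ of nonsingular matrices, depending only on $n$, $d$ and this set of agents, with the following property. If (3) satisfies (4) for some $R$, then two matrices $A,\tilde A\in\mathcal A$ have a common equilibrium with identical signals, although*

$$\tilde A^{-1}b=-\mu A^{-1}b\quad\text{for some }\mu>0.$$

**Corollary 3.** *Suppose that (3) is radially stable and that $\|\hat x-A^{-1}b\|<\|A^{-1}b\|$ at every equilibrium, for all nonsingular $A$ and all $b\ne0$. Then*

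$$\max_i d_i>\frac{n}{14+2\log_2n},\qquad \sum_{i=1}^n d_i>\frac{n^2}{28+4\log_2n}.\tag{5}$$

**Proof.** The error condition implies $\hat x'A^{-1}b>0$. This cannot hold for both matrices of Theorem 2. Hence the $k$th smallest of the $d_i$, say $d$, satisfies $k<2d(7+\log_2d)$. Whether or not $d\le n$, it follows that $d>k/(14+2\log_2n)$. Taking $k=n$ gives the first bound, and summing over $k$ gives the second. □

Sections 3 and 4 prove Theorem 2.

## 3. CONFIGURATIONS OF ROWS

This section does not involve the solver. For a symmetric matrix $M$, let $M_+$ be obtained by replacing its negative eigenvalues by zero. The map $M\mapsto M_+$ is continuous, and $M_+\succeq M$.

### 3.1 Two Building Blocks

Let $E_1,\dots,E_\ell$ be all the coordinate subspaces of $\mathbb R^n$ of dimension $d+1$. A *tree* $u$ assigns a unit vector $u_\omega\in E_k$ to every word $\omega\in\{+,-\}^{k-1}$, for $1\le k\le\ell$. Its *leaves* are

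$$z_\epsilon=\sum_{k=1}^{\ell}\epsilon_k\,u_{\epsilon_1\cdots\epsilon_{k-1}},\qquad\epsilon\in\{+,-\}^\ell.$$

They sum to zero. Let $Z(u)$ be the set of leaves, and let $\Sigma(u)=\sum_\epsilon z_\epsilon z_\epsilon'$.

**Lemma 4.** *For every tree $u$ and every $p\in\mathbb R^n$, the span of $p+Z(u)$ contains $p$ and has codimension at most $d$.*

**Proof.** The mean of the vectors $p+z_\epsilon$ is $p$. Their means below $\omega+$ and below $\omega-$ differ by $2u_\omega$. So the span meets every $E_k$ nontrivially. A subspace of codimension greater than $d$ has a complementary coordinate subspace, which contains some $E_k$. The span therefore cannot have such a codimension. □

The second block uses the Wronskian subspace design of Guruswami and Kopparty (2016). Fix $s\ge1$ and identify $\mathbb R^k$ with the polynomials in $t$ of degree less than $k$. For $1\le j\le s$, let $D_j:\mathbb R^d\to\mathbb R^{s+2d}$ be multiplication by $(t-j)^{s+d}$. Given $v_j\in\mathbb R^n$ and $w_j\in\mathbb R^d$ with $\|v_j\|^2\le d$ and $\|w_j\|\le1$, put

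$$\tau_j=1-\|w_j\|,\qquad Q=\sum_{j=1}^sD_jw_jv_j',\qquad S=Q'Q+\sum_{j=1}^s\tau_j^2v_jv_j'.\tag{6}$$

**Lemma 5.** *Fix $\gamma>0$. For all sufficiently large $\Lambda$, uniformly in the pairs $(v_j,w_j)$,*

$$\operatorname{rank}\Big(\sum_jv_jv_j'-\gamma I-\Lambda S\Big)_+\le\lfloor s/2\rfloor.$$

**Proof.** Suppose not. Along a sequence $\Lambda\to\infty$, the matrix in parentheses is then positive definite on a subspace of dimension $\lfloor s/2\rfloor+1$. Pass to a limit of the pairs and the subspaces. We obtain a subspace $K$ of this dimension on which $Sx=0$ and $\sum_j(v_j'x)^2\ge\gamma\|x\|^2$.

Let $J=\{j:\|w_j\|=1\}$. The map $x\mapsto\beta=(v_j'x)_j$ is injective on $K$. Since $Sx=0$, we have $\beta_j=0$ for $j\notin J$ and $\sum_{j\in J}\beta_jD_jw_j=0$. Thus $J\neq\emptyset$ and $\dim K\le|J|-\rho$, where $\rho\in[1,s]$ is the dimension of the span of the nonzero polynomials $D_jw_j$, $j\in J$.

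The Wronskian of a basis of this span is a nonzero polynomial, independent of the basis up to a scalar. A basis with distinct degrees shows that its degree is at most $\rho(s+2d-\rho)$. A basis containing $D_jw_j$ shows that it vanishes at $t=j$ to order at least $s+d-\rho+1$. Therefore

$$|J|(s+d-\rho+1)\le\rho(s+2d-\rho)\le2\rho(s+d-\rho).$$

So $\rho>|J|/2$ and $\dim K<s/2$, a contradiction. □

### 3.2 Configurations and Nonsingular Selections

Let $s_r=\lfloor(2d-1)/2^r\rfloor$, and let $L\le2+\log_2d$ be the first index with $s_L=0$. We appoint $2d$ *leaders* and, for each round $r=0,\dots,L-1$, a further $s_r$ *testers* and $s_r+2d$ *helpers*. This takes at most

$$2d+8d+2dL\le2d(7+\log_2d)$$

agents, so all can be chosen with $d_i\le d$. The remaining agents are *idle*. Number the agents so that agent 1 is a leader, and set $b=e_1$.

Put $\gamma=1/(2L)$. Choose $\Lambda$ large enough for Lemma 5 with each of $s_0,\dots,s_{L-1}$, and large enough that $\operatorname{rank}(I-\Lambda\Sigma(u))_+\le d$ for every tree. The latter is possible by Lemma 4 and compactness of the set of trees.

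Give each leader and each helper a tree $u^i$, and give each tester a pair $(v_i,w_i)$ with $\|w_i\|\le1$. Let $Q_r,S_r$ be the matrices (6) formed from the testers of round $r$. Define

$$P_i=(I-\Lambda\Sigma(u^i))_+,\qquad \Pi_0=\Big(\sum_{i\text{ leader}}P_i-dI\Big)_+,\qquad\Pi_{r+1}=(\Pi_r-\gamma I-\Lambda S_r)_+.$$

We call these data a *configuration* if

$$\Pi_r=\sum_{i\text{ tester of round }r}v_iv_i',\qquad 0\le r<L.\tag{7}$$

The positive semidefinite matrix $\sum P_i$ has trace at most $2d^2$ and norm at most $2d$. Hence

$$\operatorname{rank}\Pi_r\le s_r,\qquad\|\Pi_r\|\le d\tag{8}$$

holds for $r=0$. If (7) and (8) hold in round $r$, then $\|v_i\|^2\le d$ in that round, and Lemma 5 gives (8) for $r+1$. In particular, $\Pi_L=0$ in every configuration, and the set of configurations is compact.

Assign the rows of $Q_r$ to the helpers of round $r$, and write $p_i'$ for the row of helper $i$. For a tester, put $p_i=\tau_iv_i$. Then $S_r=\sum p_ip_i'$, summed over the helpers and testers of round $r$. Define

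$$Z_i=\begin{cases}Z(u^i)&\text{for a leader,}\\ p_i+Z(u^i)&\text{for a helper,}\\ \{e_i+p_i,\ e_i-p_i\}&\text{for a tester,}\\ \{e_i\}&\text{for an idle agent.}\end{cases}$$

A *selection* is a matrix with $a_i\in Z_i$ for every $i$.

Informally, $\Pi_0$ detects the directions that most leaders miss, and each round halves the number still missing. Equation (7) does not fix the sign of $v_i$, so $v_i$ cannot serve directly as the center of a helper's set. A tester either includes $v_i$ in its own span or supplies a unit vector $w_i$ that changes sign with it.

**Lemma 6.** *There is a compact set $\mathcal A$ of nonsingular matrices such that every configuration has selections $A,\tilde A\in\mathcal A$ with $\tilde A^{-1}e_1=-\mu A^{-1}e_1$ for some $\mu>0$.*

**Proof.** By the theorem of Rado (1942), a nonsingular selection exists if $\bigcup_{i\in\mathcal I}Z_i$ spans at least $|\mathcal I|$ dimensions for every set $\mathcal I$ of agents. Suppose this fails for $\mathcal I$. Let $T$ be the complement of $\mathcal I$, and let $K$ be the orthogonal complement of that span. Then $\dim K>|T|$.

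For a tester or an idle agent, $e_i\in\operatorname{span}Z_i$. So $\mathcal I$ must contain a leader or a helper. Lemma 4 now gives $\dim K\le d$, and hence $|T|\le d-1$.

Choose a unit vector $x\in K$ orthogonal to $p_i$ for all helpers and testers in $T$. It is also orthogonal to $p_i$ for those in $\mathcal I$, because $p_i\in\operatorname{span}Z_i$. Thus $S_rx=0$ for every $r$. At least $d+1$ leaders belong to $\mathcal I$, and each of them has $P_ix=x$. Therefore

$$x'\Pi_0x\ge1,\qquad x'\Pi_{r+1}x\ge x'\Pi_rx-\gamma.$$

This gives $x'\Pi_Lx\ge1/2$, contradicting $\Pi_L=0$.

Now fix rows $2,\dots,n$ of a nonsingular selection. The determinant is linear in the first row, and the leaves of $u^1$ sum to zero. Hence two choices of first row give $\det A>0>\det\tilde A$. If $c$ is their common vector of first-row cofactors, then $A^{-1}e_1=c/\det A$ and $\tilde A^{-1}e_1=c/\det\tilde A$.

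Finally, maximize $\min\{\det A,-\det\tilde A\}$ over the pairs of selections that use the same leaves and signs in rows $2,\dots,n$. The result is a continuous positive function of the configuration, so it is bounded below by some $\delta>0$. All selections have norm at most some constant $C$. Take $\mathcal A=\{A:\|A\|\le C,\ |\det A|\ge\delta\}$. □

## 4. EXISTENCE OF A COMMON EQUILIBRIUM

We need a configuration in which each $h_i(\xi,\cdot)$ is constant on $Z_i$. It need not be possible to choose one continuously in $\xi$. We therefore use multivalued choices that still support a fixed point argument.

### 4.1 Faithful Maps

All spaces below are locally compact and metrizable. We write $H_c^*$ for Čech cohomology with compact supports and coefficients in $\mathbb Z/2$. See Bredon (1997) and Milnor and Stasheff (1974) for the standard facts used.

Call a proper map $\pi:Y\to X$ *faithful* if $\pi^*:H_c^*(O)\to H_c^*(\pi^{-1}O)$ is injective for every open $O\subset X$. Compositions of faithful maps are faithful. The notion is a variant of the spanning property of Schick et al. (2011). Parts (a) and (b) below follow the parametrized Borsuk–Ulam argument of Dold (1988).

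**Lemma 7.**

*(a) Let $\mathcal E$ be a subbundle of rank $k$ of a trivial real vector bundle over $X$, and let $0\le j<k$. Let $o$ be a continuous odd map from a unit sphere bundle of $\mathcal E$ to $\mathbb R^j$. Then the zero set of $o$ in the projective bundle of $\mathcal E$ projects faithfully to $X$.*

*(b) Let $\mathcal W$ be a vector bundle with nonzero top Stiefel–Whitney class over a closed manifold $M$. The zero set of any continuous section of its pullback to $X\times M$ projects faithfully to $X$.*

*(c) A proper map $\pi:Y\to X$ is faithful if it is faithful over an open set $U$ and its fibers over $X\setminus U$ are nonempty and contractible.*

*(d) Let $X$ be a closed ball centered at $0$ in $\mathbb R^N$, let $\pi:Y\to X$ be faithful, and let $\phi:Y\to\mathbb R^N$ be continuous. If $\phi\ne\lambda\pi$ at every point of $\pi^{-1}(\partial X)$ for all $\lambda>0$, then $\phi$ has a zero.*

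**Proof.** In (a) and (b) we have a proper projection $q:B\to X$ and a section of a vector bundle over $B$, with zero set $Y$. In (a), this vector bundle is the sum of $j$ copies of the dual tautological line bundle. Let $\theta$ be the top Stiefel–Whitney class of the vector bundle.

The map $\alpha\mapsto q^*\alpha\smile\theta$ is injective on $H_c^*(O)$. In (b) this follows from the Künneth formula. In (a) it follows from the Leray–Hirsch theorem, since $\theta=t^j$ belongs to the basis $1,t,\dots,t^{k-1}$ generated by the tautological class $t$.

Suppose $q^*\alpha$ vanishes on $Y\cap q^{-1}O$. By exactness, it is the extension by zero of a class on $q^{-1}O\setminus Y$. On that set the section has no zero, so $\theta$ restricts to zero. Hence $q^*\alpha\smile\theta=0$, and $\alpha=0$.

For (c), compare the exact sequence

$$H_c^{k-1}(O\setminus U)\to H_c^k(O\cap U)\to H_c^k(O)\to H_c^k(O\setminus U)$$

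with that of the preimages. A proper map with nonempty acyclic fibers induces isomorphisms on $H_c^*$ (Vietoris–Begle). So $\pi^*$ is bijective on the first and last terms. It is injective on the second term by assumption, and therefore on the third by the four lemma.

For (d), suppose $\phi$ has no zero. Then $(1-t)\pi-t\phi$ is a homotopy of maps of pairs $(Y,\pi^{-1}\partial X)\to(\mathbb R^N,\mathbb R^N\setminus0)$, ending in a map that avoids $0$. Thus $\pi^*$ annihilates $H^N(X,\partial X)=H_c^N(\operatorname{int}X)\ne0$, contradicting faithfulness. □

### 4.2 The Choices of the Agents

View a tree as a labeling of the binary tree of depth $\ell$, in which the edges from $\omega$ to $\omega\pm$ carry $\pm u_\omega$. The automorphism group $\Gamma$ of the rooted binary tree acts on these labelings and permutes the leaves. Part (i) below is the tree construction of Gromov (2003), with parameters; see also Memarian (2011).

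**Lemma 8.** *Let $X$ be compact, and let $\eta:X\times\mathbb R^n\to\mathbb R^d$ be continuous. Each of the following spaces is compact and projects faithfully to $X$.*

*(i) Given a continuous $p:X\to\mathbb R^n$: the pairs $(\chi,\Gamma u)$ such that $\eta(\chi,\cdot)$ is constant on $p(\chi)+Z(u)$.*

*(ii) Given $s\ge1$ and a continuous $\Pi(\chi)\succeq0$ of rank at most $s$: the pairs $(\chi,vv')$ such that $\Pi(\chi)-vv'$ is positive semidefinite of rank at most $s-1$.*

*(iii) Given $e\in\mathbb R^n$ and a continuous $G(\chi)\succeq0$ of rank at most one: the pairs $(\chi,wv')$ such that $vv'=G(\chi)$, $w\in\mathbb R^d$, $\|w\|\le1$, and*

$$\eta(\chi,e+\tau v)=\eta(\chi,e-\tau v),\qquad\tau=1-\|w\|.$$

**Proof.** Each space is a continuous image of a compact set of tuples $(\chi,u)$, $(\chi,v)$ or $(\chi,v,w)$.

(i) There are $\kappa=2^\ell-1$ words $\omega$, and $|\Gamma|=2^\kappa$. The action on trees is free, because a nontrivial automorphism exchanges two sibling edges, which carry opposite labels. The quotient $M$ is a closed manifold of dimension $d\kappa$. Letting $\Gamma$ act in the same way on labels in $\mathbb R^d$ defines a vector bundle $\mathcal W$ of rank $d\kappa$ over $M$.

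Consider the section that takes the first $d$ coordinates of each $u_\omega$ within its subspace $E_k$. It vanishes on $2^\kappa$ trees, which form one orbit, and it vanishes transversally. Hence the top Stiefel–Whitney class of $\mathcal W$ is nonzero.

Now assign to $\omega$ the mean of $\eta(\chi,p(\chi)+z_\epsilon)$ over the leaves below $\omega+$, minus the mean below $\omega-$. This is equivariant, so it defines a section over $X\times M$. By induction from the bottom of the tree, it vanishes exactly when all leaves give the same value. Apply Lemma 7(b).

(ii) The inequality $vv'\preceq\Pi$ means that $v=\Pi^{1/2}z$ with $z\in\operatorname{range}\Pi$ and $\|z\|\le1$. The rank drops exactly when $\|z\|=1$. Over the open set where $\operatorname{rank}\Pi=s$, our space is therefore the projective bundle of $\operatorname{range}\Pi$, and Lemma 7(a) applies with $j=0$. Elsewhere the fiber is $\{vv':vv'\preceq\Pi\}$, which contracts to $0$ by scaling. Apply Lemma 7(c).

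(iii) Where $G=0$, the fiber is one point. Over the open set where $G\ne0$, consider the bundle $\operatorname{range}G\oplus\mathbb R^d$, of rank $d+1$. Give $(z,w)$ the norm $\max\{\|z\|/\sqrt{\operatorname{tr}G},\ \|w\|/2\}$. On the unit sphere define

$$o(z,w)=\eta(\chi,e+\tau z)-\eta(\chi,e-\tau z)+(\|w\|-1)_+\,w,\qquad\tau=(1-\|w\|)_+.$$

This map is continuous and odd. It is nonzero when $\|w\|>1$. When $\|w\|\le1$, the norm condition forces $zz'=G$. Thus $\pm(z,w)\mapsto wz'$ identifies the projective zero set with our space over $\{G\ne0\}$. Apply Lemma 7(a) with $j=d$, and then Lemma 7(c). □

In (i), both $\Sigma(u)$ and the common value of $\eta$ are independent of the representative $u$. In (iii), the same is true of $\tau^2vv'$ and the common value of $\eta$, including where $v=0$. These quantities are continuous on the spaces of Lemma 8, because a continuous surjection between compact metric spaces is a quotient map.

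**Proof of Theorem 2.** Take $b=e_1$, take $\mathcal A$ from Lemma 6, and take $R$ from (4). Pad the signals of the leaders, testers and helpers with zeros to dimension $d$.

Start with the ball $\{\|\xi\|\le R\}$. We repeatedly replace the current space by one from Lemma 8, pulling back all functions already defined. For agent $i$ we use $\eta=h_i(\xi,\cdot)$.

First apply (i) with $p=0$ for each leader. This defines a continuous $\Pi_0$ satisfying (8). Then, for $r=0,\dots,L-1$:

1. Apply (ii) $s_r$ times, to $\Pi_r$ and its successive remainders. This gives continuous matrices $v_iv_i'$ satisfying (7).
2. For each tester of the round, apply (iii) with $G=v_iv_i'$ and $e=e_i$. The matrices $Q_r$, $S_r$ and $\Pi_{r+1}$ are now continuous, and (8) holds for $r+1$.
3. For each helper of the round, apply (i) with $p=p_i$.

The composite is a faithful map $\pi$ from a compact space $Y$ to the ball. Each point of $Y$ is represented by a configuration in which every $h_i(\xi,\cdot)$ is constant on $Z_i$, where $\xi$ is the image of the point under $\pi$. These constant values $y_i$ are continuous on $Y$. So is $\phi=g(\xi,y_1,\dots,y_n)$, and $\phi=f_A(\xi)$ for every selection $A$ of the configuration.

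By Lemma 6, some selection lies in $\mathcal A$. Condition (4) therefore gives the boundary hypothesis of Lemma 7(d), and $\phi$ has a zero. At that point, the two selections of Lemma 6 share the equilibrium $\xi$ and all the signals. □

## 5. SPARSE SYSTEMS OVER ONE-WAY LINKS

In (3), an agent has no private memory. For linear solvers this restriction can be removed, which lets us treat a whole subnetwork as one agent.

Consider $\dot\zeta=F\zeta+f_0$, where $\zeta$ consists of visible states $\xi=(\xi_0,\xi_1,\dots,\xi_n)$ and private states $z_1,\dots,z_n$. Let $d_i=\dim\xi_i\ge1$ for $i\ge1$. Assume that:

- the equations for $(z_i,\xi_i)$ depend on $A$ only through $a_i$, and do so continuously;
- $z_i$ appears in no other equations;
- the equations for $\xi_0$ do not depend on $A$.

**Lemma 9.** *Suppose that, for all nonsingular $A$ and all $b$, the matrix $F$ is Hurwitz and a fixed function of $(\xi,b)$ equals $A^{-1}b$ at the equilibrium. Then (5) holds, whatever the dimensions of $\xi_0$ and the $z_i$.*

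**Proof.** As in Corollary 3, it suffices to rule out that $2d(7+\log_2d)$ or more agents have $d_i\le d$. Suppose they do, and take $b$ and $\mathcal A$ from Theorem 2. For $t\in[0,1]$, the matrix $M_t=tF-(1-t)I$ is invertible. Choose $R>0$ bounding the solutions of

$$M_t\zeta+tf_0=0\tag{9}$$

over $t\in[0,1]$ and $A\in\mathcal A$.

Write the equations of agent $i$ in (9) as $C_i(t,a_i)z_i+k_i(t,\xi,a_i)=0$. The block $C_i$ contains all nonzero entries of the corresponding columns of $M_t$. Every nonzero row extends to a nonsingular matrix, so $C_i$ has full column rank for $a_i\neq0$.

The left null spaces of $C_i$ thus form a vector bundle of rank $d_i$ over $[0,1]\times(\mathbb R^n\setminus0)$. At $t=0$ it has the basis $[\,0\ \ I\,]$. By homotopy invariance of vector bundles, this extends to a continuous basis $U_i(t,a_i)$.

Put $\phi_i=U_ik_i$, and let $\phi_0$ be the block of (9) belonging to $\xi_0$. Then $\phi=(\phi_0,\dots,\phi_n)$ vanishes exactly at the visible part of the solution of (9). Moreover, $\phi=-\xi$ when $t=0$.

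Substitute a continuous $t(\xi)\in[0,1]$ that equals $1$ for $\|\xi\|\le R$ and $0$ for $\|\xi\|\ge2R$. For $i\ge1$, multiply $\phi_i$ by a continuous cutoff that vanishes near $a_i=0$ and equals one on the rows of matrices in $\mathcal A$. Now $\dot\xi=\phi$ has the form (3), with $y_i=\phi_i$, and satisfies (4) at radius $2R$.

For $A\in\mathcal A$, its zeros have $\|\xi\|\le R$ and hence $t=1$. They are therefore visible parts of true equilibria. Theorem 2 gives one such $\xi$ for two different solutions, a contradiction. □

Given a sparsity pattern, a *one-way linear solver* has one node per equation. Node $k$ has time-invariant affine dynamics whose coefficients depend on the matrix only through row $k$, and do so continuously. Besides its own state, it reads only the states of nodes $j$ for which $(k,j)$ is in the pattern. It outputs the $k$th unknown as a function of its state.

**Theorem 10.** *For every $n$ there is a strongly connected pattern of size $\bar n=2n^2+n$, with at most three entries in each row and column, that has the following property. Every one-way linear solver that is exponentially stable and exact for all nonsingular systems supported on the pattern has a node of order greater than $n/(14+2\log_2n)$.*

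**Proof.** Use the unknowns $x_i$, $x_{ij}$ and $\sigma_{ij}$, for $1\le i,j\le n$, and the pattern of the equations

$$x_{ij}=x_{i-1,j},\qquad\sigma_{ij}=\sigma_{i,j-1}+(\delta_{ij}-a_{ij})x_{ij},\qquad x_i=\sigma_{in}+b_i.$$

Here $x_{0j}=x_j$, $\sigma_{i0}=0$, and $\delta_{ij}$ is the Kronecker symbol. The row and column counts are immediate. There is a path from $x_j$ through $x_{ij}$ and $\sigma_{ij}$ to $x_i$, so the pattern is strongly connected. Eliminating $x_{ij}$ and $\sigma_{ij}$ gives (1), so the system is nonsingular exactly when $A$ is.

Only the nodes $\sigma_{i1},\dots,\sigma_{in}$ depend on $a_i$, and only $\sigma_{in}$ is read from outside this group. Let $\xi_i$ be the state of $\sigma_{in}$, let $z_i$ collect the other states of the group, and let $\xi_0$ collect the states of all nodes $x_i$ and $x_{ij}$. Lemma 9 applies. □

If every link of this pattern also works in reverse with the same weight, then (2) solves the same systems with nodes of order two.

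## 6. EXAMPLES

*A nearly matching solver.* Let $\xi_i\in\mathbb R^n$, let $\bar\xi$ be their mean, and consider the standard consensus flow

$$\dot\xi_i=\bar\xi-\xi_i-a_i(a_i'\xi_i-b_i).$$

It is the gradient flow of $\frac12\sum_i\big(\|\xi_i-\bar\xi\|^2+(a_i'\xi_i-b_i)^2\big)$. For nonsingular $A$, the Hessian is positive definite and the minimizer is $\xi_i=A^{-1}b$. Thus nodes of order $n$ that know only their rows suffice.

*The role of the hypotheses.* Without a stability condition, $\dot x=b-Ax$ has the correct equilibrium with $d_i=1$. Without time invariance, each agent can send the entries of its row in turn. Without continuity, it can encode its row in one real number.

*One agent can use one signal.* Let $y_i=a_i$ for $i\ge2$. These signals determine the vector $c$ of first-row cofactors. With state $(v,x)$, set

$$y_1=(a_1'v)(a_1'x-b_1),\qquad\dot v=c-v,\qquad\dot x=-vy_1-\sum_{i\ge2}a_i(a_i'x-b_i).$$

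For $\lambda\ge0$, the equation $f_A(\xi)=\lambda\xi$ gives $v=c/(1+\lambda)$ and a linear equation for $x$ with matrix

$$\lambda I+(a_1'v)va_1'+\sum_{i\ge2}a_ia_i'.$$

For nonsingular $A$, this matrix is block triangular on $\mathbb Rc\oplus c^\perp$, with positive definite diagonal blocks. So the solution is unique and continuous in $(\lambda,A)$. It tends to zero as $\lambda\to\infty$, uniformly on compact sets, and it has $x=A^{-1}b$ at $\lambda=0$. The solver is therefore exact and radially stable, with $d_1=1$.

## 7. CONCLUSIONS

Among continuous, time-invariant, radially stable solvers of the form (3), the number of signals used by the primal-dual system (2) can be reduced by at most a logarithmic factor. For exponentially stable linear solvers with continuous local coefficients, removing the reverse links can raise the required node order from two to nearly the square root of the network size, even at bounded degree.

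Several questions remain open. We do not know whether the logarithm in (5) can be removed. The hard matrices lie in a compact set of nonsingular matrices that does not depend on the solver's maps, but we have not estimated their condition numbers. Finally, the proof does not cover nonlinear agents with private memory, or globally asymptotically stable systems that are not radially stable.
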